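\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\setlist[enumerate,1]{itemsep=0ex,label={\rm(\alph*)},leftmargin=*}
\def\R{\mathbb R}
\def\K{\mathcal K}
\def\M{\mathcal M}
\def\NN{\mathcal N}
\def\sA{\mathsf A}\def\sB{\mathsf B}\def\sP{\mathsf P}
\def\sD{\mathsf D}\def\sX{\mathsf X}\def\sY{\mathsf Y}
\def\ph{\varphi}
\def\h{\hfill\square}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
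{\bf Generators and Invariants of the Nearly Convex Calculus}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Near convexity is preserved by products, by affine images, and by intersections of sets whose relative interiors meet. We ask how far this conclusion can be strengthened. For bounded semilinear nearly convex sets we give the complete answer. The classes that contain the polytopes and are closed under the three operations form three infinite chains and nine further classes, all with explicit generators and invariants. For general sets we construct a nearly convex set $\Omega_*\subset\R^2$ such that every nonempty nearly convex set, in any finite dimension, is the image of $\Omega_*\times\Omega_*\times\Omega_*$ under a convex set-valued mapping satisfying the relative interior qualification condition. No product of two planar nearly convex sets has this property.\\[1ex]
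{\bf Key words.} Nearly convex set, nearly convex set-valued mapping, relative interior, semilinear set, universal set.\\[1ex]
{\bf AMS subject classifications.} 49J53, 52A30, 52B11, 90C25}

\section{Introduction}

A subset of $\R^n$ is \emph{nearly convex} if it has a dense convex subset. The notion goes back to the work of Minty \cite{minty} and Rockafellar \cite{rvirtual} on maximally monotone operators. Its calculus for sets was developed in \cite{bmw,mmw}. Nam, Thieu, and Yen \cite{nty} extended this calculus to set-valued mappings. They proved that sums, compositions, and intersections of nearly convex mappings are nearly convex under relative interior qualification conditions, and they derived the corresponding coderivative rules. Applications to optimization followed in \cite{hny,ty}. The preservation theorems of \cite{nty} all rest on three operations on graphs: products, affine images, and qualified intersections.

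The qualification conditions cannot be dropped; see \cite[Example~2.3]{mmw} and \cite[Example~4.5]{nty}. This leaves open whether the \emph{conclusion} can be improved. Convexity is one stronger property that survives the three operations. What are the others? Equivalently, which nearly convex sets can be built from given ones? The answer depends on fine features of the boundary. A square with the midpoint of an edge deleted, as in \cite[Example~3.11]{nty}, never yields a cube with the center of a facet deleted, even with the help of arbitrary convex sets. A triangle with an open edge deleted yields, together with polytopes, every nonempty bounded semilinear nearly convex set.

In this paper, we answer the question completely for bounded semilinear sets. Theorem~\ref{main} lists all properties of such nearly convex sets that hold for polytopes and survive the three operations. We do not classify these properties for general sets. Instead, we exhibit one planar set that, together with the convex sets, generates all nonempty nearly convex sets. Once this set and the convex sets are admitted as data, no conclusion stronger than near convexity is possible. Three copies of the set suffice, and the number three is optimal (Theorems~\ref{universal} and~\ref{two}).

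The closest earlier work known to us comes from constraint satisfaction and integer programming, where intersections are unrestricted. Bodirsky, Jonsson, and von Oertzen \cite{bjo} introduced essentially convex sets, described the semilinear ones by Horn clauses, and showed that essential convexity marks the border of tractability for semilinear extensions of linear programming. Lemma~\ref{horn} is a form of their description, and the use of a gap in a segment to encode a choice is also found there. The clauses in Proposition~\ref{yield}(d) are linear analogues of temporal clauses of Bodirsky and K\'ara \cite{bk}. Modeling a union by a binary variable is classical \cite{jl}, and the proof of Theorem~\ref{two} begins like the midpoint lemma of Lubin, Vielma, and Zadik \cite{lvz}. Our classification is in the spirit of Post's lattice \cite{post}. We know of no earlier classification of this kind for nearly convex sets.

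Section~2 collects the facts that we need. Section~3 removes the qualification condition by passing to pyramids and introduces the generators. Section~4 proves the classification, and Section~5 treats the universal planar set.

We use the notation of \cite{nty,r}. In particular, $\ri\Omega$, $\co\Omega$, $\aff\Omega$, and $\overline\Omega$ are the relative interior, convex hull, affine hull, and closure of $\Omega$. A \emph{flat} is an affine subspace, polytopes are nonempty, and $\R^0=\{0\}$. Numbers of results in \cite{nty} refer to the arXiv version.

\section{Preliminaries}

This section recalls the basic properties of nearly convex and semilinear sets and defines the classes to be studied.

\begin{Proposition}\label{facts} {\rm(See \cite[Section~2 and Proposition~3.1]{nty})} Let $\Omega$ and $\Omega'$ be nonempty nearly convex sets, and let $\ph$ be an affine mapping.
\begin{enumerate}
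\item The set $\overline\Omega$ is convex and $\ri\Omega=\ri(\co\Omega)=\ri\overline\Omega\ne\emptyset$. If $a\in\ri\Omega$ and $b\in\overline\Omega$, then $[a,b)\subset\ri\Omega$.
\item The sets $\Omega\times\Omega'$ and $\ph(\Omega)$ are nearly convex, with relative interiors $\ri\Omega\times\ri\Omega'$ and $\ph(\ri\Omega)$.
\item If $\ri\Omega\cap\ri\Omega'\ne\emptyset$, then $\Omega\cap\Omega'$ is nearly convex.
\end{enumerate}
\end{Proposition}

An intersection as in (c) is called \emph{qualified}.

A set is \emph{semilinear} if it is a finite Boolean combination of closed half-spaces. Affine images of semilinear sets are semilinear by Fourier--Motzkin elimination. A finite family of hyperplanes partitions $\R^n$ into relatively open convex \emph{cells}, according to the signs ($-$, $0$, or $+$) of the defining functions. Every semilinear set is a union of cells of some such family. The convex hull of finitely many bounded cells $\sigma_i$ is the union of the sets $\ri(\co\bigcup_{i\in I}\sigma_i)$ over nonempty index sets $I$; see \cite[Theorem~6.9]{r}. Hence it is semilinear.

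For any set $\Omega\subset\R^n$ and $a\in\Omega$, define the cone with vertex $a$
\[
K_a=\{z\in\R^n\mid a+t(z-a)\in\Omega\text{ for all sufficiently small }t>0\}.
\]
For small $t$, the cell containing $a+t(z-a)$ depends only on the cells containing $a$ and $z$. Thus, if $\Omega$ is a union of cells, then so is $K_a$, and $K_a$ coincides with $\Omega$ near $a$.

Following \cite{bjo}, we call $X$ \emph{essentially convex} if $[a,b]\setminus X$ is finite for all $a,b\in X$. Such a set has convex closure, and its intersection with a convex set is essentially convex.

\begin{Lemma}\label{horn} If $X$ is essentially convex and is disjoint from a cell $\sigma$, then there is an affine function $\ell$ with $\ell<0$ on $\sigma$ and $\ell\ge0$ on $X\cap\aff\sigma$.
\end{Lemma}
{\bf Proof.} If $X\cap\aff\sigma=\emptyset$, take $\ell=-1$. Otherwise the closure of this set is convex and misses $\sigma$, which is open in $\aff\sigma$. Separate the two sets in $\aff\sigma$. $\h$

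\begin{Definition} Let $\NN$ be the class of nonempty bounded semilinear nearly convex subsets of the spaces $\R^n$. A \emph{calculus} is a class $\K\subset\NN$ that contains all polytopes and is closed under products, affine images, and qualified intersections.
\end{Definition}

The class $\NN$ is a calculus, and so is any intersection of calculi. Hence every subclass of $\NN$ \emph{generates} a smallest calculus.

\begin{Proposition}\label{pull} Let $\K$ be a calculus, let $\Omega_1,\dots,\Omega_m\in\K$, let $R$ be a polytope, and let $\ph_i$ be affine mappings. If some $r\in\ri R$ satisfies $\ph_i(r)\in\ri\Omega_i$ for all $i$, then $R\cap\bigcap_i\ph_i^{-1}(\Omega_i)\in\K$.
\end{Proposition}
{\bf Proof.} The polytope $\{(x,\ph_1(x),\dots,\ph_m(x))\mid x\in R\}$ has a qualified intersection with $R\times\Omega_1\times\dots\times\Omega_m$. Project it onto the first factor. $\h$

\begin{Corollary} Let the graphs of $F_1$ and $F_2$ belong to a calculus $\K$. Then the graph of $F_1+F_2$ belongs to $\K$ if $\ri(\dom F_1)\cap\ri(\dom F_2)\ne\emptyset$, and the graph of $F_2\circ F_1$ belongs to $\K$ if $\ri(\rge F_1)\cap\ri(\dom F_2)\ne\emptyset$.
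\end{Corollary}
{\bf Proof.} These graphs are linear images of
\[
\{(x,y_1,y_2)\mid y_1\in F_1(x),\ y_2\in F_2(x)\},\qquad\{(x,y,z)\mid y\in F_1(x),\ z\in F_2(y)\}.
\]
Apply Proposition~\ref{pull} with a large cube $R$. The point $r$ exists by Proposition~\ref{facts}(b). $\h$

\medskip
Each calculus therefore gives a version of \cite[Theorems~4.2, 4.6, and 4.9]{nty}.

\section{Pyramids and Model Sets}

In this section, we fix a calculus $\K$ and study the patterns that its members can carry on their boundaries. For a polytope $Q$ and a possibly empty semilinear set $S\subset Q$, define
\[
\widehat Q=\{((1-t)x,t)\mid x\in Q,\ 0\le t\le1\},\qquad
\Pi(Q,S)=\{(y,t)\in\widehat Q\mid t>0\}\cup(S\times\{0\}).
\]
Then $\Pi(Q,S)\in\NN$, and its closure is the pyramid $\widehat Q$ with apex $(0,1)$. We say that $S$ is \emph{available in $Q$} if $\Pi(Q,S)\in\K$. The rules for available sets need no qualification condition.

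\begin{Proposition}\label{rules} Let $Q,Q'$ be polytopes, and let $\ph\colon Q\to Q'$ be affine.
\begin{enumerate}
\item A set $\Omega\in\NN$ belongs to $\K$ if and only if it is available in $\overline\Omega$.
\item The sets available in $Q$ include $Q$ and are closed under finite intersections.
\item If $S'$ is available in $Q'$, then $\ph^{-1}(S')$ is available in $Q$.
\item If $S$ is available in $Q$ and $\ph(Q)=Q'$, then $\ph(S)$ is available in $Q'$.
\item If $S$ is available in $Q$ and $G$ is a nonempty face of $Q$, then $S\cup(Q\setminus G)$ is available in $Q$.
\end{enumerate}
\end{Proposition}
{\bf Proof.} Let $\Omega\in\NN$, and let $\psi\colon Q\to\overline\Omega$ be affine. Extend $\psi$ from the base to an affine mapping $\widehat\psi$ on $\widehat Q$ by sending the apex to a point of $\ri\Omega$. By Proposition~\ref{facts}(a), every point with $t>0$ is sent into $\ri\Omega$. Hence $\widehat\psi^{-1}(\Omega)=\Pi(Q,\psi^{-1}(\Omega))$. If $\Omega\in\K$, this set belongs to $\K$ by Proposition~\ref{pull}. Taking $\Omega=\Pi(Q',S')$ proves (c). Taking the identity of $\overline\Omega$ for $\psi$ proves one implication in (a), and the other follows from $\widehat\psi(\Pi(\overline\Omega,\Omega))=\Omega$.

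Assertion (b) holds because all the sets $\Pi(Q,S)$ have relative interior $\ri\widehat Q$. For (d), extend $\ph$ by sending apex to apex.

For (e), choose an affine $\ell\colon Q\to[0,1]$ with zero set $G$, put $\rho=\max_{x\in Q}\|x\|_\infty$, and consider the polytope
\[
R=\{(x,y,t)\in Q\times\widehat Q\mid t\le\ell(x),\ \|x-y\|_\infty\le\rho\ell(x)\}.
\]
Its fiber over $x\in G$ is $\{(x,0)\}$. Its fiber over $x\notin G$ contains $((1-\ell(x))x,\ell(x))$, which belongs to $\Pi(Q,S)$. By (a) and (c), the condition $(y,t)\in\Pi(Q,S)$ defines a set available in $R$. The projection of this set is $S\cup(Q\setminus G)$, and (d) applies. $\h$

\medskip
We use (b)--(d) freely. They allow conjunction, affine substitution, and existential quantification over a polytope \emph{that projects onto $Q$}.

Our generators come from the following \emph{models}:
\[
\begin{array}{ll}
\sA_0=\{x\in\R\mid x>0\}, & \sB_i=\sA_i\cup\{0\}\quad(i=0,1,2),\\
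\sA_1=\{(x,y)\in\R^2\mid x>0\text{ or }y\ne0\},\quad & \sP_k=\R^k\setminus\{0\}\quad(k=0,1,\dots),\\
\sA_2=\{(x,y)\in\R^2\mid x>0\text{ or }y>0\}, & \sD=\{-1,1\}\subset\R.
\end{array}
\]
For a model $\sX\subset\R^k$, put $\Pi(\sX)=\Pi([-1,1]^k,\sX\cap[-1,1]^k)$. Let $\M=\M(\K)$ be the set of models with $\Pi(\sX)\in\K$. All models except $\sD$ are cones. For such a model $\sX\in\M$, rescaling shows that $\ph^{-1}(\sX)$ is available in $Q$ for every polytope $Q$ and every affine $\ph\colon Q\to\R^k$.

We give the models the partial order generated by
\begin{equation}\label{order}
\begin{gathered}
\sP_0<\sP_1<\sP_2<\dots<\sA_1,\qquad \sP_0<\sA_0<\sA_1<\sA_2,\\
\sB_0<\sB_1<\sB_2<\sD,\qquad \sA_i<\sB_i\quad(i=0,1,2).
\end{gathered}
\end{equation}

\begin{Lemma}\label{up} Let $E\ne\emptyset$ be available in $[0,1]$, with $\delta=\inf E>0$. Then $\sB_0\in\M$ if $\delta\in E$, and $\sA_0\in\M$ otherwise.
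\end{Lemma}
{\bf Proof.} The polytope $\{(x,s)\in[0,2\delta]\times[0,1]\mid s\le x\}$ projects onto $[0,2\delta]$. Its points with $s\in E$ project onto $[\delta,2\delta]$ or $(\delta,2\delta]$, respectively. $\h$

\begin{Proposition}\label{yield} The set $\M$ is a lower set for the order \eqref{order}. Moreover, for any polytope $Q$ and affine functions $\ell_i$, the following subsets of $Q$ are available:
\begin{enumerate}
\item $\{\ell_0>0\text{ or }\ell_1\ne0\text{ or }\dots\text{ or }\ell_r\ne0\}$, if $\sA_1\in\M$;
\item $\{\ell_0\ge0\text{ or }\ell_1\ne0\text{ or }\dots\text{ or }\ell_r\ne0\}$, if $\sB_1\in\M$;
\item $\{\ell_1>0\text{ or }\dots\text{ or }\ell_r>0\}$, if $\sA_2\in\M$;
\item $\{\ell_1>0\text{ or }\dots\text{ or }\ell_r>0\text{ or }\ell_1=\dots=\ell_r=0\}$, if $\sB_2\in\M$;
\item every convex semilinear set, if $\sB_0\in\M$;
\item every semilinear set, if $\sD\in\M$.
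\end{enumerate}
\end{Proposition}
{\bf Proof.} We may assume that $\M\ne\emptyset$. A constant mapping to a point omitted by a model makes $\emptyset$ available in every polytope. Thus $\sP_0\in\M$, and $(0,1]$ is available in $[0,1]$ by Proposition~\ref{rules}(e). Fix $\rho>1+\max_i\max_Q|\ell_i|$.

(a), (b) The case $r=0$ follows by setting $y=0$ in the model. For $r\ge1$, the condition in (a) holds exactly when there are $u_1,\dots,u_r\in[-\rho,\rho]$ with
\[
(u_i,\ell_i)\in\sA_1\quad(i=1,\dots,r),\qquad \ell_0>u_1+\dots+u_r.
\]
Indeed, if all of $\ell_1,\dots,\ell_r$ vanish, this system is solvable exactly when $\ell_0>0$. If some $\ell_j\ne0$ with $j\ge1$, take $u_j=-\rho$ and the other $u_i$ small and positive. For (b), use $\sB_1$ and the weak inequality.

(c), (d) Let $\sX$ be the model, and write $C(\ell_1,\dots,\ell_r)$ for the condition. For $r=1$ it reads $(\ell_1,\ell_1)\in\sX$. For $r\ge2$ it is equivalent to the existence of $u\in[-\rho,\rho]$ with
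\[
(\ell_1,u)\in\sX\quad\text{and}\quad C(\ell_2-u,\dots,\ell_r-u).
\]
Indeed, take $u=-\rho$ if $\ell_1>0$, a small $u>0$ if another $\ell_i$ is positive, and $u=0$ if all vanish in case (d). Conversely, suppose that such a $u$ exists and all $\ell_i\le0$. The second condition gives $u\le0$. The first then fails in case (c). In case (d) it gives $\ell_1=u=0$, and so all $\ell_i$ vanish. Induction on $r$ proves both assertions.

(e) Every subpolytope of a polytope is available, being defined by weak inequalities. Hence a set $S$ available in a polytope $Q'\subset Q$ is available in $Q$: project $\{(x,x')\in Q\times Q'\mid x=x'\in S\}$. Now use induction on the dimension of a nonempty convex semilinear set $C$, the case of a point being clear. The set $Q'=\overline C$ is a polytope, and $C$ is the intersection of the sets $(C\cap G)\cup(Q'\setminus G)$ over its facets $G$. These are available in $Q'$ by induction and Proposition~\ref{rules}(e).

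(f) Restricting $\sD$ to $[0,1]$ and using Lemma~\ref{up} gives $\sB_0\in\M$. By (e), it remains to treat the union of two available sets $S_1,S_2$. This union is the projection of
\[
\{(x,u)\in Q\times[-1,1]\mid u\in\sD,\ (u>-1\text{ or }x\in S_1),\ (u<1\text{ or }x\in S_2)\},
\]
which is available by Proposition~\ref{rules}(e).

It remains to verify that $\M$ is a lower set. Restriction gives $\sP_k$ from $\sP_{k+1}$. Assertions (a)--(f) cover the other relations in \eqref{order}, except for $\sA_i<\sB_i$ and $\sB_1<\sB_2$. Put $e_0=1$, $e_1=(1,0)$, and $e_2=(1,1)$. Then $z\in\sA_i$ exactly when $z-ue_i\in\sB_i$ for some $u\in(0,1]$. Finally, $(x,y)\in\sB_1$ exactly when some $u\in[-1,0]$ satisfies
\[
(u+y,u-y)\in\sB_2\quad\text{and}\quad(u<0\text{ or }x\ge0).
\]
If $\sB_2\in\M$, the last condition is available by (d) and Proposition~\ref{rules}(e). $\h$

\section{Classification of the Properties Preserved under Basic Operations}

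This section shows that $\M(\K)$ determines $\K$ and that every lower set of models occurs. To each model $\sX$ we attach a \emph{test} $T(\sX)$, which a set $\Omega$ may pass or fail. In the list below, $a$ ranges over $\Omega$, and $W_0=\overline\Omega$, $W_1=\co\Omega$, $W_2=\Omega$.
\begin{itemize}[leftmargin=4.5em,itemsep=0ex]
\item[$T(\sA_i)$:] $[a,b]\setminus\Omega$ is finite for all $b\in W_i$ $(i=0,1,2)$.
\item[$T(\sB_i)$:] $W_i\subset K_a$ $(i=0,1)$.
\item[$T(\sB_2)$:] If $b,b'\in\Omega$, then $(1-\lambda)b+\lambda b'\in K_a$ for all but finitely many $\lambda\in[0,1]$.
\item[$T(\sD)$:] $\Omega\subset K_a$.
\item[$T(\sP_0)$:] $\Omega$ is closed.
\item[$T(\sP_k)$:] $\Omega=\ph(C\setminus\bigcup_jL_j)$, where $\ph$ is affine, $C$ is convex, and the $L_j$ are finitely many (possibly no) flats of codimension less than $k$ $(k\ge1)$.
\end{itemize}
Thus $T(\sP_1)$ is convexity and $T(\sA_2)$ is essential convexity. For semilinear sets, $T(\sD)$ is near convexity in the sense of Ho \cite{ho}; see \cite[Definition~2.2]{ty}.

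\begin{Proposition}\label{tests} The members of $\NN$ that pass $T(\sX)$ form a calculus $\K_\sX$, and $\M(\K_\sX)=\{\sY\mid\sY\not\ge\sX\}$.
\end{Proposition}
{\bf Proof.} Polytopes pass all tests. The tests stated in terms of segments and cones are preserved by products and intersections, since a union of two finite exceptional sets of parameters is finite. They are preserved by affine images because the points involved can be lifted. Here we use $\ph(\co\Omega)=\co\ph(\Omega)$ and, for bounded sets, $\ph(\overline\Omega)=\overline{\ph(\Omega)}$. The test $T(\sP_0)$ is preserved by compactness. For $k\ge1$, the test $T(\sP_k)$ is clearly preserved by products and images. For intersections, use the convex set $\{(c,c')\in C\times C'\mid\ph(c)=\ph'(c')\}$ and the cylinders over the given flats. Hence $\K_\sX$ is a calculus.

Since $\M(\K_\sX)$ is a lower set, it suffices to check that $\Pi(\sX)$ fails $T(\sX)$ and that $\Pi(\sY)$ passes it for the following models $\sY$:
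\[
\begin{array}{c|c|c|c|c|c|c|c|c}
\sX&\sA_0&\sA_1&\sA_2&\sB_0&\sB_1&\sB_2&\sD&\sP_k\ (k\ge1)\\\hline
\sY&\text{all }\sP_j&\sB_0,\text{ all }\sP_j&\sB_1&\sA_2&\sA_2,\sB_0&\sA_2,\sB_1&\sB_2&\sB_0,\sP_{k-1}
\end{array}
\]
For $\sX=\sP_0$ there is no $\sY$ to check, and $\Pi(\sP_0)=(0,1]$ is not closed.

In the first seven columns only points of the base matter, because an open segment of the pyramid with an end above the base lies above the base. The required passes follow from four observations. A segment from a point of $\sP_j$ leaves it in at most one point. The model $\sB_0$ is convex. The model $\sA_2$ is an open cone, and $\sB_2$ adds only its vertex. The model $\sB_1$ contains all points off the line $y=0$ and meets this line in a convex set.

The failures have the following witnesses. For $\sA_0$ and $\sD$ take $a=1$, $b=-1$, and for $\sB_0$ take $a=0$, $b=-1$. For $\sA_1$ and $\sB_1$ take $b=(-1,0)$, with $a=(1,0)$ and $a=0$, respectively. For $\sA_2$ and $\sB_2$ use the segment from $(1/2,-1)$ to $(-1,1/2)$, with vertex $a=0$ in the latter case.

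Consider the last column. The sets $\Pi(\sB_0)$ and $\Pi(\sP_0)$ are convex. For $k\ge2$ and $Q=[-1,1]^{k-1}$, the set $\Pi(\sP_{k-1})$ is the projection of the convex set
\[
\{(y,t,u)\in\widehat Q\times\R^{k-1}\mid t>0\text{ or }u=y\}
\]
with the flat $u=0$ removed. Suppose that $\Pi(\sP_k)$ passes $T(\sP_k)$. Intersecting $C$ with the preimage of the base gives a representation
\[
[-1,1]^k\setminus\{0\}=\ph\Big(C\setminus\bigcup_jL_j\Big).
\]
The origin is interior to the convex set $\ph(C)$. Hence the flat $Z=\aff C\cap\ph^{-1}(0)$ meets $\ri C$ and has codimension $k$ in $\aff C$. The flats $L_j$ cover $Z\cap C$, which has interior points in $Z$, so $Z\subset L_j$ for some $j$. As $L_j\cap\aff C$ has codimension less than $k$ in $\aff C$, it equals $\aff C\cap\ph^{-1}(V)$ for a nonzero subspace $V$. The punctured cube then misses $V$, a contradiction. $\h$

\medskip
The next lemma extracts models from an arbitrary member of a calculus.

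\begin{Lemma}\label{extract} Let $\K$ be a calculus with $\sD\notin\M=\M(\K)$. Let $\Omega\in\K$ and $a\in\Omega$.
\begin{enumerate}
\item We have $\Omega\subset K_a$.
\item If $\sB_0\notin\M$, then $\overline\Omega\subset K_a$. If $\sB_1\notin\M$, then $K_a$ is convex. If $\sB_2\notin\M$, then $K_a$ is essentially convex.
\item If $\sA_i\notin\M$, then $\Omega$ passes $T(\sA_i)$ $(i=0,1,2)$.
\end{enumerate}
\end{Lemma}
{\bf Proof.} By Proposition~\ref{rules}, the preimage of $\Omega$ under any affine mapping of a polytope into $\overline\Omega$ is available.

(a) Suppose that $b\in\Omega\setminus K_a$, and put $E=\{s\in[0,1]\mid a+s(b-a)\in\Omega\}$. By semilinearity, $\delta=\inf(E\setminus\{0\})>0$. Choose $d\in E\cap[\delta,2\delta)$. Then
\[
\{s\in[0,1]\mid ds\in E,\ d(1-s)\in E\}=\{0,1\},
\]
so $\sD\in\M$, a contradiction.

By (a), the part of $\Omega$ on a segment with both ends in $\Omega$ is relatively open in that segment. Its complement therefore has finitely many components, each of which is a point or a closed segment, and all of them avoid the ends.

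(b) Translate $a$ to the origin. If $b\in\overline\Omega\setminus K_a$, a short segment from $\varepsilon b$ to $0$ makes $\{1\}$ available in $[0,1]$. Then $\sB_0\in\M$ by Lemma~\ref{up}.

Now suppose that $u,v\in K_a$ and $[u,v]\not\subset K_a$. Then $u,v$ are linearly independent. Since $K_a$ coincides with $\Omega$ near the origin, rescaling shows that $K_a\cap R$ is available in each polytope $R\subset\R_+u+\R_+v$. It also shows that $[u,v]\setminus K_a$ has components as described above.

Suppose that one component is $[p,q]$ with $p\ne q$. In the coordinates $(x',y')\mapsto-x'p-y'q$, the set $K_a$ agrees with $\sB_2$ on the sector $V$ spanned by $(-1,\eta)$ and $(\eta,-1)$, for small $\eta>0$. Consider the polytope
\[
\{(x,y,x',y')\in[-1,1]^4\mid(x',y')\in V,\ x'\le x,\ y'\le y\}.
\]
It projects onto $[-1,1]^2$, as the choice $x'=y'=-1$ shows. Its points with $(x',y')\in\sB_2$ project exactly onto $\sB_2\cap[-1,1]^2$. Indeed, $\sB_2+\R^2_+=\sB_2$, and one can use $(\varepsilon,-1)$, $(-1,\varepsilon)$, or $(0,0)$ as a witness. Thus $\sB_2\in\M$.

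Suppose that one component is a point $p$. In the coordinates $(x',y)\mapsto-x'p+\eta y(v-u)$, with small $\eta>0$, the set $K_a$ agrees with $\sB_1$ on the sector $|y|\le-x'$. The polytope
\[
\{(x,y,x')\in[-1,1]^3\mid|y|\le-x',\ x'\le x\}
\]
projects onto $[-1,1]^2$, as the choice $x'=-1$ shows. Its points with $(x',y)\in\sB_1$ project onto $\sB_1\cap[-1,1]^2$. Thus $\sB_1\in\M$. Since $\sB_1<\sB_2$, the two cases prove (b).

(c) If $\Omega$ fails $T(\sA_2)$, some component as above is a nondegenerate segment. After reparametrization, $[-\eta,0)\cup(1,1+\eta]$ is available in $[-\eta,1+\eta]$ for some $\eta>0$. The polytope
\[
\{(x,y,u)\in[-1,1]^2\times[-\eta,1+\eta]\mid x\ge-2u,\ y\ge2(u-1)\}
\]
projects onto $[-1,1]^2$, as the choice $u=1/2$ shows. Its points with $u<0$ or $u>1$ project onto $\sA_2\cap[-1,1]^2$. Hence $\sA_2\in\M$.

Suppose next that $[a,b]\setminus\Omega$ is infinite for some $a\in\Omega$ and $b\in\overline\Omega$. Choose $z\in(a,b)$ inside an open segment omitted by $\Omega$. The set $E=\{s\in[0,1]\mid z+s(a-z)\in\Omega\}$ has infimum $\delta\in(0,1]$. Lemma~\ref{up} and $\sA_0<\sB_0$ give $\sA_0\in\M$.

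Finally, suppose that in addition $b\in\co\Omega$ and $\sA_1\notin\M$. Then $\sA_2\notin\M$, so $\Omega$ is essentially convex. Write $b$ as a convex combination of $b_1,\dots,b_m\in\Omega$ with positive weights, and put $\Delta=\co\{a,b_1,\dots,b_m\}$. Then $z\in\ri\Delta$. The closure of $\Omega\cap\Delta$ is convex and hence equals $\Delta$. Thus the semilinear set $\Delta\setminus\Omega$ lies in finitely many hyperplanes of $\aff\Delta$. Choose a short vector $w$ parallel to $\aff\Delta$ and to none of these hyperplanes, so that $z+yw\in\Omega$ for $0<|y|\le1$. The polytope
\[
\{(x,y,s)\mid0\le s\le x\le2\delta,\ s+|y|\le1\}
\]
projects onto $[0,2\delta]\times[-1,1]$ and is mapped into $\overline\Omega$ by $z+s(a-z)+yw$. The preimage of $\Omega$ projects onto $\{x>\delta\text{ or }y\ne0\}$ or $\{x\ge\delta\text{ or }y\ne0\}$. Hence $\sA_1$ or $\sB_1$ belongs to $\M$, a contradiction in both cases. $\h$

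\medskip
We can now prove the main result.

\begin{Theorem}\label{main} The mapping $\K\mapsto\M(\K)$ is an order isomorphism from the calculi onto the lower sets of the order \eqref{order}. Each calculus $\K$ is generated by the sets $\Pi(\sX)$ with $\sX\in\M(\K)$, and
\begin{equation}\label{description}
\K=\{\Omega\in\NN\mid\Omega\text{ passes }T(\sX)\text{ for every }\sX\notin\M(\K)\}.
\end{equation}
\end{Theorem}
{\bf Proof.} Put $\M=\M(\K)$, and let $\K_0\subset\K$ be the calculus generated by the $\Pi(\sX)$ with $\sX\in\M$. Then $\M(\K_0)=\M$. We first show that each $\Omega\in\K$ belongs to $\K_0$. By Proposition~\ref{yield}(f), we may assume that $\sD\notin\M$, so that Lemma~\ref{extract} applies to $\K$.

Put $Q=\overline\Omega$ and $C=\co\Omega$. Choose finitely many hyperplanes such that $\Omega$, $C$, and $Q$ are unions of cells. A cell contained in $Q$ or in $C$ lies in the relative interior of one face of that set \cite[Theorem~18.2]{r}. For each cell $\sigma\subset Q\setminus\Omega$, we construct a set $S$, available in $Q$ \emph{for the calculus $\K_0$}, such that
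\begin{equation}\label{goal}
\Omega\subset S\subset Q\setminus\sigma.
\end{equation}
Intersecting these sets then gives $\Omega\in\K_0$ by Proposition~\ref{rules}. Unless explained otherwise, the availability of $S$ follows from Proposition~\ref{yield} and Proposition~\ref{rules}(e).

\medskip\noindent
{\bf Case 1:} $\sB_2\in\M$. If $\overline\sigma\cap\Omega=\emptyset$, take $S=Q\setminus\overline\sigma$, using $\sA_2\in\M$. Otherwise choose $a\in\overline\sigma\cap\Omega$ lying on as few of the hyperplanes as possible. Let $\ell_1,\dots,\ell_r$ define the hyperplanes through $a$, with signs chosen so that $\ell_i\le0$ on $\sigma$. List both signs when a hyperplane contains $\sigma$. Since $a\notin\sigma$, some $\ell_i$ is negative on $\sigma$. Suppose that $b\in\Omega$ satisfies $\ell_i(b)\le0$ for all $i$. By Lemma~\ref{extract}(a), $a+t(b-a)\in\overline\sigma\cap\Omega$ for small $t>0$. The choice of $a$ forces $\ell_i(b)=0$ for all $i$. Hence the set in Proposition~\ref{yield}(d) satisfies \eqref{goal}.

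\medskip\noindent
{\bf Case 2:} $\sB_2\notin\M$, and $\sigma\cap K_a=\emptyset$ for some $a\in\Omega$. By Lemma~\ref{extract}, $\sB_0\in\M$, and $K_a$ is an essentially convex set containing $\Omega$. If $\sB_1\notin\M$, then $K_a$ is convex, and we take $S=Q\cap K_a$. If $\sB_1\in\M$, apply Lemma~\ref{horn} to $K_a$ and take
\[
S=\{x\in Q\mid x\notin\aff\sigma\text{ or }\ell(x)\ge0\}.
\]

\noindent
{\bf Case 3:} $\sA_1\in\M$, and $\sigma\subset K_a$ for all $a\in\Omega$. Then $\overline\sigma\cap\Omega=\emptyset$, because an open segment from $\overline\sigma$ to $\sigma$ lies in $\sigma$. If $\sA_2\in\M$, take $S=Q\setminus\overline\sigma$. Otherwise $\Omega$ is essentially convex, and Lemma~\ref{horn} applies to $\Omega$. The resulting function $\ell$ cannot vanish at a point $a\in\Omega\cap\aff\sigma$: a small step from $a$ toward $\sigma$ would stay in $\Omega\cap\aff\sigma$ and make $\ell$ negative. Take
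\[
S=\{x\in Q\mid x\notin\aff\sigma\text{ or }\ell(x)>0\}.
\]

Each $K_a$ is a union of cells, so these cases settle the situation $\sA_1\in\M$. In the two remaining cases, let $G$ be the face of $Q$ with $\sigma\subset\ri G$.

\medskip\noindent
{\bf Case 4:} $\sA_1\notin\M$ and $\sigma\cap C=\emptyset$. If $\sB_0\in\M$, take $S=C$. If $\Omega\cap G=\emptyset$, take $S=Q\setminus G$; here $\sP_0\in\M$ because $\Omega\ne Q$. Otherwise, proper separation of $\sigma$ and $C\cap G$ gives an affine function $\ell$, not identically zero on $G$, with $\ell\le0$ on $\sigma$ and $\ell\ge0$ on $C\cap G$. Since $\sigma\subset\ri G$, there is $b\in G$ with $\ell(b)<0$. For $a\in\Omega\cap G$, Lemma~\ref{extract}(b) gives $b\in K_a$, and therefore $\ell(a)>0$. Also $[a,b]\setminus\Omega$ is infinite, so $\sA_0\in\M$ by Lemma~\ref{extract}(c). Take $S=\{x\in Q\mid x\notin G\text{ or }\ell(x)>0\}$.

\medskip\noindent
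{\bf Case 5:} $\sA_1\notin\M$ and $\sigma\subset C$. Let $H$ be the face of $C$ with $\sigma\subset\ri H$. Among the cells $\tau\subset(\ri H)\setminus\Omega$ with $\sigma\subset\overline\tau$, choose one of maximal dimension, and put $L=\aff\tau$. Then $\sigma\subset L$. Moreover $L\cap\Omega=\emptyset$, since a segment from a point of $L\cap\Omega$ to a point of $\tau$ would violate $T(\sA_1)$. The face $H$ of $\co\Omega$ meets $\Omega$, so
\begin{equation}\label{codim}
k=\dim H-\dim L\ge1.
\end{equation}
Fix $z\in\tau$. Every point of $(\aff H)\setminus L$ close to $z$ lies in a cell of larger dimension that is contained in $\ri H$ and has $\tau$ in its closure. By maximality, this point belongs to $\Omega$. Thus a small $k$-dimensional cube in $\aff H$, centered at $z$ and transversal to $L$, lies in $\Omega$ except for its center. It follows that $\sP_k\in\M$. Choose an affine mapping $\ph$ into $\R^k$ whose zero set in $\aff H$ is $L$.

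Suppose that $\sB_0\in\M$. For large $\rho$, consider
\[
\{(x,u)\in C\times[-\rho,\rho]^k\mid x\notin H\text{ or }u=\ph(x)\}.
\]
This set is semilinear because $H=C\cap\aff H$, and it is convex because $H$ is a face. Hence it is available in $Q\times[-\rho,\rho]^k$. Imposing $u\ne0$ and projecting gives $S=C\setminus L$, which satisfies \eqref{goal}.

Suppose that $\sB_0\notin\M$, and fix $y\in\sigma$. Write $y$ as a convex combination of points $a_i\in\Omega$. Since $Q\subset K_{a_i}$, we have $y+t(b-y)\in C$ for each $b\in Q$ and small $t>0$. As $y\in\ri G$, every line through $y$ in $\aff G$ therefore meets $C$ in a segment with $y$ in its interior. This segment lies in the face $H$, so $G\subset\aff H$. Hence $S=\{x\in Q\mid x\notin G\text{ or }\ph(x)\ne0\}$ satisfies \eqref{goal}.

\medskip
We have proved that $\K=\K_0$. Consequently, $\K\subset\K'$ if and only if $\M(\K)\subset\M(\K')$. For any lower set $\M$, Proposition~\ref{tests} shows that the calculus $\NN\cap\bigcap_{\sX\notin\M}\K_\sX$ has model set exactly $\M$. This proves surjectivity and \eqref{description}. $\h$

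\begin{Corollary}\label{list} The calculi form a countable distributive lattice. They are the class of polytopes, the eight calculi generated by the pyramids of
\[
\{\sA_1\},\ \{\sA_1,\sB_0\},\ \{\sB_1\},\ \{\sA_2\},\ \{\sA_2,\sB_0\},\ \{\sA_2,\sB_1\},\ \{\sB_2\},\ \{\sD\},
\]
and the members of three chains indexed by $k=0,1,\dots,\infty$. The latter are generated by the pyramids of $\{\sP_j\mid j\le k\}$ alone, together with $\sA_0$, or together with $\sB_0$. A member of a chain with finite index $k\ge1$ cannot be generated by sets in dimensions at most $k$. A member with index $\infty$ cannot be generated by sets of bounded dimension.
\end{Corollary}
{\bf Proof.} The list enumerates the lower sets of \eqref{order}. If $\Omega\subset\R^n$ belongs to a member of a chain, then $\sA_1\notin\M$, and Cases 4 and 5 above suffice. In \eqref{codim} we have $\dim H\le n-1$, because $\ri C\subset\Omega$ makes $H$ a proper face. Hence $\Omega$ is built from $\Pi(\sB_0)$ and $\Pi(\sP_{n-1})$, and it passes $T(\sP_j)$ for all $j\ge n$. This gives the last two assertions. $\h$

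\medskip
The obstructions found above persist when curved or unbounded convex sets are allowed in intermediate steps.

\begin{Corollary}\label{robust} Let $\mathcal G\subset\NN$. Suppose that $\Theta\in\NN$ is obtained from members of $\mathcal G$ and arbitrary convex sets by finitely many products, affine images, and intersections, qualified or not. Then $\Theta$ belongs to the calculus generated by $\mathcal G$ and the convex planar set $\Pi(\sB_0)$.
\end{Corollary}
{\bf Proof.} The description \eqref{description} of this calculus does not involve $T(\sP_0)$, $T(\sA_0)$, or $T(\sB_0)$. Every convex set passes the other tests. The proof of their preservation in Proposition~\ref{tests} uses neither boundedness, semilinearity, near convexity, nor a qualification condition. $\h$

\begin{Example}{\rm The set $\Pi(\sD)$ is a triangle with one open edge deleted, and it generates all of $\NN$. A square with the midpoint of an edge deleted passes $T(\sA_0)$. By the proof of Corollary~\ref{list}, it also passes $T(\sP_2)$. Since it is not convex, its calculus has model set $\{\sP_0,\sP_1\}$. A cube in $\R^3$ with the center of a facet deleted makes $\sP_2$ available. By Corollary~\ref{robust}, it cannot be built from copies of this square and convex sets.}
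\end{Example}

\begin{Remark}{\rm Theorem~\ref{main} also classifies the \emph{local} properties of semilinear nearly convex sets that need not be bounded, such as epigraphs. Call a class of nonempty sets of this kind local if it contains $\Omega\subset\R^n$ exactly when it contains $\Omega\cap[-r,r]^n$ for all large $r$. A local class that contains the polytopes and is closed under the three operations is determined by its bounded members, which form a calculus. Conversely, the sets whose large truncations lie in a given calculus form such a class. Indeed, products and qualified intersections commute with large truncations. For an image $\ph(\Omega)$, back substitution in Fourier--Motzkin elimination gives a right inverse of $\ph$ with values in $\Omega$ and finitely many affine pieces. So every bounded part of $\ph(\Omega)$ is covered by the image of a truncation of $\Omega$.}
\end{Remark}

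\section{A Universal Nearly Convex Set in the Plane}

In this section, we turn to arbitrary nearly convex sets. By \cite[Corollary~4.8]{nty}, the image $F(\Omega)$ of a nearly convex set under a nearly convex mapping is nearly convex if $\ri(\dom F)\cap\ri\Omega\ne\emptyset$. We show that nothing more can be said about $F(\Omega)$, even when $F$ has a convex graph and $\Omega$ is one fixed product of three planar sets.

We use Mycielski's theorem \cite[Theorem~19.1]{kechris} in the following form. If $I$ is a nondegenerate compact interval and $Z\subset I^3$ is meager, then $I$ contains a Cantor set in which no three distinct points form a triple in $Z$. Apply this to $I=[2,2.1]$ and the surface $a+b^2=c+c^2$. On this surface, equality of two coordinates forces equality of all three. Inside the resulting Cantor set, choose a $G_\delta$ subset $J$ homeomorphic to the Baire space $\mathbb N^{\mathbb N}$. Then
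\begin{equation}\label{rigid}
a,b,c\in J,\quad a+b^2=c+c^2\quad\Longrightarrow\quad a=b=c.
\end{equation}
Define the bounded nearly convex $G_\delta$ set
\[
\Omega_*=\big((0,7)\times(0,1)\big)\cup(E\times\{0\}),\qquad E=\bigcup_{s\in J}\{s,\ s^2,\ s+s^2\}.
\]

\begin{Theorem}\label{universal} For every nonempty nearly convex set $\Theta\subset\R^n$, there is a mapping $F\colon\R^6\rightrightarrows\R^n$ with convex graph such that
\[
\ri(\dom F)\cap\ri(\Omega_*^3)\ne\emptyset\qquad\text{and}\qquad F(\Omega_*^3)=\Theta.
\]
The graph can be chosen compact if and only if $\Theta$ is bounded and analytic in the sense of descriptive set theory.
\end{Theorem}
{\bf Proof.} Choose a surjection $\psi\colon J\to\Theta$, a point $z\in\ri\Theta$, and an interior point $q$ of $\Omega_*^3$. Put $p(s)=((s,0),(s^2,0),(s+s^2,0))$ for $s\in I$, and define
\[
\Gamma=\{(p(s),\psi(s))\mid s\in J\},\qquad\gph F=\co(\Gamma\cup\{(q,z)\}).
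\]
The convex set $\dom F$ contains $q$ and lies in the closure of $\Omega_*^3$. The midpoint of $q$ and a point of $\ri(\dom F)$ thus verifies the qualification condition. Clearly $\Theta\subset F(\Omega_*^3)$.

Conversely, let $(x,y)\in\gph F$ with $x\in\Omega_*^3$, and write $(x,y)$ as a convex combination of the generating points. If $(q,z)$ has positive weight, then $y\in\ri\Theta$ by Proposition~\ref{facts}(a). Otherwise $x=((u,0),(v,0),(u+v,0))$, where
\[
u=\sum_i\lambda_is_i,\qquad v=\sum_i\lambda_is_i^2,\qquad\lambda_i>0,\qquad\sum_i\lambda_i=1.
\]
The numbers $u$, $v$, $u+v$ belong to $E$ and lie in the disjoint intervals $[2,2.1]$, $[4,4.41]$, $[6,6.51]$, respectively. Hence $u=a$, $v=b^2$, and $u+v=c+c^2$ with $a,b,c\in J$. By \eqref{rigid}, $v=u^2$. Strict convexity of the square gives $s_i=u\in J$ for all $i$, so $y=\psi(u)\in\Theta$.

If $\Theta$ is bounded and analytic, choose $\psi$ continuous and replace $\Gamma$ by its compact closure. The points of $\overline\Gamma$ have the form $(p(s),y)$ with $s\in I$ and $y\in\overline\Theta$. By continuity, $y=\psi(s)$ whenever $s\in J$. The preceding argument therefore applies unchanged. Conversely, if $\gph F$ is compact, then $F(\Omega_*^3)$ is the projection of a bounded Borel set, so it is bounded and analytic. $\h$

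\medskip
The set $F(\Omega_*^3)$ is a projection of the qualified intersection of $\gph F$ with $\Omega_*^3\times\R^n$. This gives the following consequence.

\begin{Corollary} A class that contains $\Omega_*$ and all nonempty convex sets, and is closed under products, affine images, and qualified intersections, contains every nonempty nearly convex set.
\end{Corollary}

Our last theorem shows that three planar factors are necessary, even for a semialgebraic target and even if the factors may depend on it.

\begin{Theorem}\label{two} Let $U$ be the open unit disk in $\R^2$, let $\Sigma$ be the unit circle, and consider the nearly convex set $\Theta=(U\times(0,1))\cup(\Sigma\times\{0\})$. There are no nearly convex sets $\Omega_1,\Omega_2\subset\R^2$ and no mapping $F\colon\R^4\rightrightarrows\R^3$ with convex graph such that $F(\Omega_1\times\Omega_2)=\Theta$.
\end{Theorem}
{\bf Proof.} Suppose that they exist. For each $c\in\Sigma$, choose $p(c)=(p_1(c),p_2(c))\in\Omega_1\times\Omega_2$ with $(c,0)\in F(p(c))$. If $c_1,\dots,c_m$ are distinct, $m\ge2$, and the positive weights $\lambda_j$ sum to one, then
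\begin{equation}\label{clique}
\sum_j\lambda_jp(c_j)\notin\Omega_1\times\Omega_2.
\end{equation}
Otherwise convexity of the graph would put $(\sum_j\lambda_jc_j,0)$ in $\Theta$. In particular, $p$ is injective and no three of its values are collinear.

Each $\Omega_i$ is a countable union of pieces, each of which is convex or lies in a line. This is clear if $\dim\Omega_i\le1$. Otherwise $\overline{\Omega_i}$ has at most countably many one-dimensional faces. The points of $\Omega_i$ outside these faces form a convex set, because the open segment between two of them lies in the interior. Hence there is an uncountable set $\Sigma'\subset\Sigma$ such that each $p_i(\Sigma')$ lies in a single piece.

The two pieces cannot both be convex, by \eqref{clique}. Suppose that one of them, say the first, is convex and the other lies in a line. For three points of $\Sigma'$, either two values of $p_2$ coincide, or one value lies strictly between the other two. Both possibilities contradict \eqref{clique} with $m=2$.

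Thus both pieces lie in lines. Identify the product of these lines with $\R^2$, and put $P=p(\Sigma')$. Each horizontal or vertical line contains at most two points of the uncountable set $P$. All but countably many points of any subset of $\R$ are limits of that subset from both sides. We can therefore choose $a,x,b\in P$ such that $a_1<x_1<b_1$ and $x_2$ is a limit from both sides of second coordinates of points of $P$. The points $a,x,b$ are not collinear. The open vertical segment from $x$ to $[a,b]$ lies in the interior of their triangle, and it contains a point $(x_1,y_2)$ with $y\in P$. This point belongs to $\Omega_1\times\Omega_2$, which contradicts \eqref{clique} with $m=3$. $\h$

\end{document}
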